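# The Number of Linear Pieces Needed for a Likelihood to Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the solution of $dY=b(Y)\,dX$ in $\mathbb R^d$ has a density, where $X$ is a piecewise linear path whose increments have a joint density. First, we prove that $\lfloor\log_2(d+1)\rfloor$ pieces suffice for every elliptic $b$ of class $\mathrm{Lip}(2)$. We then show that no smaller number does. With fewer pieces, a smooth uniformly elliptic $b$, chosen according to the law of the increments, puts the solution on a hyperplane with probability arbitrarily close to one. Thus the exact likelihood of Papavasiliou and Taylor, which uses one piece per observation, need not exist when $d\ge3$. We find the smallest possible dimension of the law after any number of pieces, also for smooth bracket generating fields of given rank. Finally, we show that one piece suffices from almost every starting point, for every square elliptic $b$, exactly when $d\le3$.

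## 1. Introduction

Replacing the noise in a differential equation by its piecewise linear interpolation goes back to Wong and Zakai [17] and is basic to Lyons' theory of rough paths [12]. For fractional Brownian motion (fBm) with Hurst parameter $h>\frac14$, the solution of the limiting equation has a density under Hörmander's condition [5]. The approximating equation is driven by finitely many random variables, so that theorem does not apply to it. In one dimension, absolute continuity of an approximation of Wong–Zakai type is proved in [10].

Papavasiliou and Taylor [14] use the approximating equation as a statistical model, with one linear piece between consecutive observations. Their Lemma 3.1 asserts that, if the coefficients are $\mathrm{Lip}(2)$ and the diffusion matrix has full rank, then the end point of a piece is a submersion as a function of its slope. An exact likelihood follows by a change of variables. The underlying inverse problem is studied for vanishing mesh in [13], and the method is reviewed in [1].

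The exponential map of a Lie group can have critical points [6], so one cannot expect that lemma to hold at every slope. Critical points of this kind form a null set, however, and only turn the likelihood into a sum over preimages. Our question is whether the likelihood exists at all.

For elliptic equations without drift, we show that $n$ pieces guarantee a density if and only if
$$d\le 2^{n+1}-2 .$$
So one piece can fail in dimension 3, two in dimension 7, and three in dimension 15. The failure occurs for smooth diffusion matrices that have determinant one and equal the identity outside a compact set. It yields elliptic models that no $\sigma$-finite measure dominates. For smooth bracket generating fields of rank $\mu\ge2$, again without drift, we also find the exact number of pieces, which is $\log_2\mu+(d-\mu)/2+O(1)$. These results concern a fixed partition. For a fixed uniformly elliptic equation, a continuous driver and a fixed horizon, the singular mass tends to zero with the mesh.

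The closest general result that we know is Krener's theorem [9]: under a bracket condition, some composition of $d$ flows is a submersion at some choice of durations. Such points give absolutely continuous components for randomly switched flows [3, 4]. A likelihood requires full rank at almost every point. For the polynomial system that defines the signature, the images of piecewise linear paths are studied in [2]. A smooth sub-Riemannian end point map without regular values was recently constructed in [11]. That phenomenon is different from ours, since for an elliptic system the end point map on the space of all controls has no critical points.

## 2. Setting and Main Ideas

Let $b:\mathbb R^d\to L(\mathbb R^m,\mathbb R^d)$, and let $X$ be a random path in $\mathbb R^m$ that is linear on each interval of a partition $0=t_0<\dots<t_N$. We study
$$dY_t=b(Y_t)\,dX_t,\qquad Y_0=y_0. \tag{1}$$
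Write $\xi_j=X_{t_j}-X_{t_{j-1}}$.

**Assumption 1.** The law of $(\xi_1,\dots,\xi_N)$ is absolutely continuous.

**Assumption 2.** One of the following holds.

- **(E)** $b$ has rank $d$ everywhere and is $\mathrm{Lip}(2)$, that is, bounded with a bounded Lipschitz derivative. In this case we put $\mu=d$.
- **(H)** $b$ is $C_b^\infty$ and has rank at least $\mu\ge1$ everywhere, and its columns and their iterated Lie brackets span $\mathbb R^d$ at every point.

Let $F(y,c)$ be the time-one flow of the vector field $b(\cdot)c$. Then $Y_{t_n}=G_n(\xi_1,\dots,\xi_n)$, where
$$G_0=y_0,\qquad G_n(c_1,\dots,c_n)=F\big(G_{n-1}(c_1,\dots,c_{n-1}),c_n\big).$$
The map $F$ is $C^{1,1}_{\rm loc}$, by Gronwall's lemma for the variational equation, and it is smooth under (H). Put $Z=D_cF$ and $\Phi=D_yF$. The matrix $\Phi$ is invertible. Since $t\mapsto F(y,tc)$ is an integral curve of $b(\cdot)c$, and a flow preserves its own generator,
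$$Z(y,c)\,c=b(F(y,c))\,c=\Phi(y,c)\,b(y)\,c. \tag{2}$$
Variation of constants gives
$$Z(y,c)=\Phi(y,c)\int_0^1\Phi(y,tc)^{-1}\,b(F(y,tc))\,dt. \tag{3}$$
The argument for [14, Lemma 3.1] applies the mean value theorem to a linear combination of the columns of this integral. That step is not valid for vector valued functions.

The following numbers will take the place of the rank $d$ claimed there. Let $J=\lfloor\log_2(\mu+1)\rfloor-1$ and
$$k_n=k_n(\mu,d)=\begin{cases}\mu+1-\lfloor(\mu+1)/2^n\rfloor,&0\le n\le J,\\[2pt] \min\{d,\;k_J+2(n-J)\},&n>J.\end{cases}\tag{4}$$
Note that $k_J\in\{\mu-2,\mu-1\}$. The first $n$ with $k_n=d$ is therefore
$$n_*(\mu,d)=J+\Big\lceil\frac{d-k_J}{2}\Big\rceil,\qquad\text{and}\qquad n_*(d,d)=\lfloor\log_2(d+1)\rfloor .$$
For example, when $\mu=d=15$ the codimensions $d-k_n$ are $15,7,3,1,0$.

In section 3, we show that $DG_n$ has rank at least $k_n$ almost everywhere. The idea is to differentiate (2) along the kernel of $DG_n$. In the elliptic case, this shows that each piece removes more than half of the missing rank.

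In section 4, we attain all these bounds with a single equation. We start from the Heisenberg system, which turns straight lines into straight lines, and modify it near the starting point so that almost half of the first increment is lost. The output for those coordinates then drives a smaller equation of the same kind.

Section 5 gives a model without a likelihood. Section 6 treats typical starting points, where the answer depends on $d$ modulo 4. In section 7, we add a drift.

## 3. Existence of a Density

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $y_0\in\mathbb R^d$ and $1\le n\le N$. Then $\operatorname{rank}DG_n\ge k_n$ almost everywhere. Moreover, $\mathbb P(Y_{t_n}\in S)=0$ for every Borel set $S$ of zero $k_n$-dimensional Hausdorff measure.*

**Corollary 3.2.** *Under the same assumptions, if $n\ge n_*(\mu,d)$, then the observations $(Y_{t_n},Y_{t_{2n}},\dots)$ have a joint density.*

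We will use the following standard fact repeatedly [7].

**(R)** A locally Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set.

For a $C^1$ map $g:\mathbb R^l\to\mathbb R^d$, define at each point
$$T_g=\operatorname{Im}Dg,\qquad r_g=\dim T_g,\qquad \rho_g=\dim\big(T_g+\operatorname{Im}b(g)\big)-r_g .$$
Thus $\rho_g$ counts the noise directions that are missing from $T_g$. We allow $l=0$, in which case $g$ is a point and $T_g=\{0\}$.

A *stratum* of $g$ is the set where $Dg$ has a given rank $k$ and a given $k\times k$ submatrix is invertible. Finitely many strata cover $\mathbb R^l$. When working on a stratum, we permute coordinates so that the first $k$ rows of $Dg$ are $(A\ \ B)$, with $A$ invertible on an open set containing the stratum.

The proof rests on two lemmas. The first is reminiscent of the growth of the dimensions of higher secant varieties [18], although it uses no algebraic structure.

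**Lemma 3.3.** *Let $b$ be $\mathrm{Lip}(2)$, let $g$ be $C^{1,1}_{\rm loc}$, and put $G(z,c)=F(g(z),c)$. For almost every $(z,c)$,*
$$r_G\ \ge\ r_g+\rho_G+\mathbf 1_{\{\rho_g>0\}} .$$

*Proof.* We first claim that, almost everywhere,
$$D^2G(w,v)\in T_G\qquad\text{for all }w\in\ker DG\text{ and all }v. \tag{5}$$
Fix a stratum of $G$ and put $C=\binom{-A^{-1}B}{I}$, with $C=I$ if $k=0$. This matrix is locally Lipschitz, and on the stratum its columns span $\ker DG$. Applying (R) to $DG\cdot C$ gives $(\partial_vDG)\,C=-DG\,\partial_vC$ for all $v$, almost everywhere on the stratum. The second derivative is symmetric wherever $DG$ is differentiable, so (5) follows.

Now fix a point where (5) holds, and evaluate $\Phi$ and $Z$ at $(g(z),c)$. We have $DG(w',w)=\Phi\,Dg\,w'+Zw$, and hence $T_G=\Phi T_g+\operatorname{Im}Z$. Consider the subspaces
$$W=\{w\in\mathbb R^m: Zw\in\Phi T_g\},\qquad P=\{w\in\mathbb R^m: b(G)w\in T_G\}.$$
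Their dimensions are
$$\dim W=m-(r_G-r_g),\qquad \dim P=m-\rho_G. \tag{6}$$

Let $w\in W$, and choose $w'$ so that $\tilde w=(w',w)\in\ker DG$. By (2), the identity $DG(z,c)(0,c)=b(G(z,c))c$ holds everywhere. We differentiate it in the direction $\tilde w$. The term containing $Db$ vanishes because $DG\,\tilde w=0$, and we obtain
$$D^2G\big(\tilde w,(0,c)\big)+DG\,(0,w)=b(G)\,w .$$
By (5), the left side lies in $T_G$. Thus $W\subset P$.

By (2) again, $c\in P$, while $c\in W$ if and only if $b(g(z))c\in T_g$. For each $z$ with $\rho_g>0$, the last condition confines $c$ to a proper subspace. By Fubini's theorem, the inclusion $W\subset P$ is therefore strict almost everywhere on $\{\rho_g>0\}$. The result follows from (6). ∎

**Lemma 3.4.** *Under Assumption 2, $\rho_{G_n}\ge\max\{1,\mu-r_{G_n}\}$ almost everywhere on $\{r_{G_n}<d\}$.*

*Proof.* Write $G=G_n$. The bound $\rho_G\ge\mu-r_G$ is immediate. It settles case (E) and the case $r_G=0$.

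Assume (H), and let $E$ be the part of a stratum of rank $1\le k<d$ on which $\rho_G=0$. Let $\mathcal V$ be the space of smooth vector fields $U$ on $\mathbb R^d$ such that $U(G)\in T_G$ almost everywhere on $E$. It contains the columns of $b$.

For $U\in\mathcal V$, put $\tilde U=(A^{-1}U^{(k)}(G),0)$, where $U^{(k)}$ denotes the first $k$ components. This is a smooth vector field near $E$. The function $DG\,\tilde U-U(G)$ vanishes almost everywhere on $E$, and by (R) so does its derivative. Hence, for $U,V\in\mathcal V$,
$$D^2G(\tilde V,\tilde U)+DG\,\partial_{\tilde V}\tilde U=(\partial_VU)(G)\qquad\text{a.e. on }E.$$
Exchanging $U$ and $V$ and subtracting gives $[U,V](G)=DG\,[\tilde U,\tilde V]$. So $\mathcal V$ is closed under brackets.

There are countably many iterated brackets of the columns of $b$, and they span $\mathbb R^d$. Therefore $T_G=\mathbb R^d$ almost everywhere on $E$. Since $k<d$, the set $E$ is null. ∎

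*Proof of Theorem 3.1.* Write $r_n=r_{G_n}$. We have $r_0=0$, and $r_n\ge r_{n-1}$ because $\Phi$ is invertible. By the two lemmas, almost everywhere either $r_n=d$ or
$$r_n\ge r_{n-1}+1+\max\{1,\mu-r_n\}.$$
This inequality implies both
$$\mu+1-r_n\le\tfrac12(\mu+1-r_{n-1})\qquad\text{and}\qquad r_n\ge r_{n-1}+2 .$$
We use the first for $n\le J$ and the second for $n>J$. Since $r_n$ is an integer, induction gives $r_n\ge k_n$.

Near any point where $r_n\ge k_n$, there is a coordinate projection $\pi:\mathbb R^d\to\mathbb R^{k_n}$ such that $\pi\circ G_n$ is a $C^1$ submersion. The set $\pi(S)$ is Lebesgue null, and preimages of null sets under submersions are null. So $G_n^{-1}(S)$ is null, and Assumption 1 completes the proof. ∎

*Proof of Corollary 3.2.* The derivative of the observations with respect to the increments is block triangular. Each diagonal block is $DG_n$, started from the preceding observation. Theorem 3.1 holds for every starting point, so by Fubini's theorem all these blocks are surjective almost everywhere. The map is therefore a submersion almost everywhere. ∎

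## 4. Construction of Singular Laws

We now show that Theorem 3.1 cannot be improved for any $n$. We take $m=\mu$, since larger $m$ is covered by adding zero columns.

**Theorem 4.1.** *Let $2\le\mu\le d$, $m=\mu$, $y_0=0$ and $\varepsilon>0$. Fix any law of $(\xi_1,\dots,\xi_N)$ satisfying Assumption 1. There exist $b$ of rank $\mu$ satisfying (H) and sets $S_n\subset\mathbb R^d$, each the image of $\mathbb R^{k_n}$ under a polynomial map, such that*
$$\mathbb P\big(Y_{t_n}\in S_n\text{ for all }1\le n\le N\big)\ge1-\varepsilon .$$
*If $\mu=d$, we can arrange that $S_n=\mathbb R^{k_n}\times\{0\}$, that $\det b\equiv1$, and that $b=I$ at the origin and outside a compact set.*

Together with Corollary 3.2, this gives the threshold.

**Corollary 4.2.** *For $m\ge d$, the least number of pieces that guarantees a density for (1) under Assumption 1 and (E) is $\lfloor\log_2(d+1)\rfloor$. Under Assumption 1 and (H), with $m\ge\mu\ge2$, it is $n_*(\mu,d)$.*

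The main step is a system whose last $q$ outputs lose the first piece of the driver and are piecewise linear afterwards.

**Lemma 4.3.** *Let $q\ge1$, $l\ge0$ and $\varepsilon>0$, and let $X$ satisfy Assumption 1 with $m=2q+1$. There is a smooth map $M:\mathbb R\times\mathbb R^q\to SL(2q+1)$ with the following properties. We have $M(0)=I$, the first $q+1$ rows of $M$ are bounded, and $M$ and all its derivatives grow at most linearly. The solution $(s,x,\zeta)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$ of*
$$d(s,x,\zeta)=M(s,x)\,dX,\qquad (s,x,\zeta)_0=0,$$
*satisfies $ds=dX^1$. On an event of probability at least $1-\varepsilon$:*

1. *On $[0,t_1]$, the path $\zeta$ is a smooth scalar function times a constant vector, and $\int_0^{t_1}s^i\,d\zeta=0$ for $0\le i\le l$. In particular, $\zeta_{t_1}=0$.*
2. *For $2\le j\le N$, the path $\zeta$ is linear on $[t_{j-1},t_j]$ with increment $\eta_j$.*

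*Here $(\eta_2,\dots,\eta_N)$ is defined on the whole probability space and has an absolutely continuous law.*

*Proof.* Write $\xi_j=(\tau_j,u_j,v_j)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$, and parametrise each piece by $[0,1]$.

*The system.* Choose an even smooth function $\alpha:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ for $|s|\ge1$. Choose an even smooth function $\psi$ that equals $1$ on $[-1,1]$, vanishes for $|s|\ge2$, and satisfies
$$\int_0^2s^i\psi(s)\,ds=0,\qquad 0\le i\le l. \tag{7}$$
This is possible because these moments are linearly independent functionals on $C_c^\infty((1,2))$. Note that $(1-\psi)\alpha=1-\psi$.

Choose $L$ so that the event
$$\Omega_1=\{\tau_1\ne0,\ 2|u_1|+|v_1|\le L|\tau_1|\}$$
has probability at least $1-\varepsilon/2$. Take $\chi_1,\chi_2\in C_c^\infty(\mathbb R^q)$ with $\chi_1=1$ on $\{|x|\le L\}$ and $\chi_2=1$ on the support of $\chi_1$. For a constant $K>0$, to be fixed below, put
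$$\beta(s,x)=\alpha'(Ks)\,\chi_1(Kx),\qquad \gamma(s,x)=1-\psi(Ks)\,\chi_2(Kx).$$
Then $\beta\gamma\equiv0$. Also $\beta=0$ and $\gamma=1$ outside the ball of radius $L'/K$ about the origin, for some $L'$ independent of $K$. Define
$$M=\begin{pmatrix}1&0&0\\0&I_q&\beta I_q\\-K\gamma x&K\gamma s\,I_q&I_q\end{pmatrix}.$$
We have $\det M=(1-Ks\beta\gamma)^q=1$ and $M(0)=I$, and the growth bounds are clear. On a piece with increment $(\tau,u,v)$, the equation reads
$$\dot s=\tau,\qquad\dot x=u+\beta v,\qquad\dot\zeta=v+K\gamma\,(su-\tau x). \tag{8}$$

*The choice of $K$.* Let $\Pi$ be the polygonal path in $\mathbb R^{1+q}$ through the points $\sum_{i\le j}(\tau_i,u_i)$, for $j=1,\dots,N$. Almost surely these points are nonzero and consecutive ones are linearly independent, so $\Pi$ avoids the origin. Fix $K$ so large that
$$\Omega_2=\{K|\tau_1|\ge2,\ K\operatorname{dist}(0,\Pi)>L+L'\}$$
has probability at least $1-\varepsilon/2$. We work on $\Omega_1\cap\Omega_2$.

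*The first piece.* We claim that the solution of (8) is
$$s=\tau_1t,\qquad x=\frac{su_1+K^{-1}\alpha(Ks)v_1}{\tau_1},\qquad \zeta=\frac{v_1}{\tau_1}\int_0^s\psi(K\sigma)\,d\sigma. \tag{9}$$
When $|Ks|\le2$, this curve has $|Kx|\le L$, so both cutoffs equal $1$. When $|Ks|\ge2$, both $\alpha'(Ks)$ and $\psi(Ks)$ vanish. So $\beta=\alpha'(Ks)$ and $\gamma=1-\psi(Ks)$ along the whole curve, and the equation for $x$ holds. Moreover, $K(su_1-\tau_1x)=-\alpha(Ks)v_1$. The right side of the equation for $\zeta$ is thus
$$v_1-\big(1-\psi(Ks)\big)\alpha(Ks)\,v_1=\psi(Ks)\,v_1,$$
which proves (9). Property 1 follows from (7), the evenness of $\psi$, and $K|\tau_1|\ge2$.

*The later pieces.* Put $s_j=\sum_{i\le j}\tau_i$ and $x_j=\sum_{i\le j}u_i+v_1/(K\tau_1)$. By (9), the first piece ends at $(s_1,x_1,0)$. The polygon through the points $(s_j,x_j)$ is a translate of $\Pi$ by a vector of length at most $L/K$. So $\beta=0$ and $\gamma=1$ along it, and $(s,x)$ follows this polygon. The quantity $su_j-\tau_jx$ is then constant on the $j$th piece. Hence $\zeta$ is linear there, with increment
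$$\eta_j=v_j+K(s_{j-1}u_j-\tau_jx_{j-1}).$$
We use this formula to define $\eta_j$ whenever $\tau_1\neq0$. Given $v_1$ and all the $\tau_i$ and $u_i$, the vector $(\eta_2,\dots,\eta_N)$ is a translate of $(v_2,\dots,v_N)$. Its law is therefore absolutely continuous. ∎

We prove Theorem 4.1 by induction on $\mu$, for all $d$, $N$, $\varepsilon$ and all laws at once. We begin with two reductions.

First, $b$ need not be bounded. It is enough that $b$ and its derivatives grow at most polynomially and that solutions do not explode, with $\det b\equiv1$ and $b(0)=I$ when $\mu=d$. Indeed, take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ on a ball that contains the whole trajectory with probability at least $1-\varepsilon$. Replace $b$ by
$$b(\chi(y)y)\quad\text{if }\mu=d,\qquad\qquad \big(\chi(y)+(1-\chi(y))e^{-|y|^2}\big)\,b(y)\quad\text{if }\mu<d .$$
The new matrix is $C_b^\infty$, and the solution is unchanged on that event. In the first case it has determinant one and equals $I$ at the origin and off the support of $\chi$. In the second case, multiplication by a positive function preserves the rank and the bracket condition.

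Second, multiplication on the right by $M$ also preserves the rank and the bracket condition. Both depend only on the $C^\infty$-module generated by the columns.

### 4.1. Case I: Ranks Two and Three

For both ranks, (4) gives $k_n=\min\{d,2n\}$. We take $S_n=\mathbb R^d$ whenever $2n\ge d$.

For $\mu=2$, use coordinates $(s,z_0,\dots,z_{d-2})$ and the columns $\partial_s$ and $\sum_is^i\partial_{z_i}$. Repeated brackets with $\partial_s$ show that they are bracket generating. The map $G_n$ is a polynomial in $2n$ variables, as required. For $d=2$ we have $b=I$.

For $\mu=3$, apply Lemma 4.3 with $q=1$ and $l=d-3$. Let $Y=(s,x,z_0,\dots,z_{d-3})$, where $dz_i=s^i\,d\zeta$. Then $b$ is the matrix with columns $\partial_s$, $\partial_x$, $\sum_is^i\partial_{z_i}$, multiplied on the right by $M$. So it has rank three and is bracket generating.

On the event of the lemma, every $z_i$ vanishes at time $t_1$, and afterwards $(s,\zeta)$ is piecewise linear. Hence $Y_{t_n}$ is a fixed polynomial function of the $2n$ variables
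$$\tau_1,\dots,\tau_n,\quad\eta_2,\dots,\eta_n,\quad x_{t_n}.$$
For $d=3$ we have $b=M$ and $S_1=\mathbb R^2\times\{0\}$.

### 4.2. Case II: Higher Rank

Let $\mu=2q+1\ge5$, and apply Lemma 4.3 with $l=0$. Apply the induction hypothesis, with rank $q$ and dimension $d-q-1$, to the law of $(\eta_2,\dots,\eta_N)$. (If $N=1$, use any law.) This gives a matrix $b'$, with maps $F'$ and $G'_n$ and sets $S'_n$. Put $S_0'=\{0\}$ and
$$b(s,x,z)=\begin{pmatrix}I_{q+1}&0\\0&b'(z)\end{pmatrix}M(s,x).$$
This matrix has rank $\mu$ and is bracket generating. Its last block of equations is $dz=b'(z)\,d\zeta$, so solutions do not explode.

On the event of the lemma, $\zeta_t=f(t)v$ on $[0,t_1]$, with $f(0)v=f(t_1)v=0$. Hence $z_t=F'(0,f(t)v)$ on this interval, and $z_{t_1}=0$. By property 2,
$$z_{t_n}=G'_{n-1}(\eta_2,\dots,\eta_n).$$
So, with probability at least $1-2\varepsilon$, we have $Y_{t_n}\in S_n:=\mathbb R^{q+1}\times S'_{n-1}$ for all $n$. Since $\mu+1=2(q+1)$, definition (4) gives
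$$k_n(\mu,d)=q+1+k_{n-1}(q,d-q-1),\qquad n\ge1,$$
which is the dimension required.

Finally, let $\mu\ge4$ be even. Take $b=\operatorname{diag}(1,b')$ and $S_n=\mathbb R\times S_n'$, where $b'$ is the example of rank $\mu-1$ in dimension $d-1$ for the last $\mu-1$ components of $X$. The ranks $\mu$ and $\mu-1$ have the same $J\ge1$, and $\lfloor(\mu+1)/2^n\rfloor=\lfloor\mu/2^n\rfloor$ for $n\ge1$. Thus $k_n(\mu,d)=1+k_n(\mu-1,d-1)$.

When $\mu=d$, both steps preserve $\det b\equiv1$, $b(0)=I$ and the form of $S_n$. As $\varepsilon$ is arbitrary, Theorem 4.1 is proved. ∎

## 5. Example: A 3d Model without a Likelihood

A singular law might still have a density with respect to a better reference measure. We now rule this out.

Let $b$ be given by Theorem 4.1 for $d=\mu=3$, $N=1$, $\varepsilon=\frac12$ and a standard Gaussian increment. The set of $c$ for which $F(0,c)$ lies in the plane $S_1=\mathbb R^2\times\{0\}$ has positive Lebesgue measure. Let $R_\theta$ be the rotation by $\theta$ about the first coordinate axis, and put
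$$b(y;\theta)=R_\theta\,b(R_\theta^{-1}y),\qquad\theta\in[0,1].$$
This family is smooth, has determinant one and is bounded in every $C^k$. The solution started at $0$ is $R_\theta Y$.

Take any partition and any driver whose first increment has an everywhere positive density. Then $\mathbb P(Y_{t_1}\in S_1)>0$. By Theorem 3.1 the first axis has probability zero, since $k_1=2$. With this axis removed, the planes $R_\theta S_1$ are pairwise disjoint, and each has positive probability under its own parameter. A $\sigma$-finite measure cannot charge uncountably many disjoint sets. Adding an identity block for $d>3$, we obtain the following.

**Corollary 5.1.** *For every $d\ge3$ there is a smooth, uniformly elliptic, one-parameter model of the form (1), with $m=d$ and $y_0=0$, that has the following property. For every partition, and every driver whose first increment has a positive density, no $\sigma$-finite measure dominates the laws of $(Y_{t_1},\dots,Y_{t_N})$. This includes the interpolation of fBm with any Hurst parameter.*

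Two comments describe the scope of the example.

For fixed uniformly elliptic $b$, (3) shows that $Z(y,c)$ has full rank for all $y$ once $|c|$ is below some $c_0>0$. The singular mass is therefore at most $\mathbb P(\max_j|\xi_j|\ge c_0)$. For interpolations of fBm on a fixed interval, it is positive at every mesh in our example, but tends to zero.

If $b$ is elliptic and real analytic, one piece suffices, because some $d\times d$ minor of $Z(y,\cdot)$ is analytic and nonzero at $0$. This comes with no uniform estimate. Convolving our example with narrow Gaussian kernels gives analytic matrices, uniformly elliptic and uniformly bounded in every $C^k$. Their one-step laws converge weakly to a law with a singular part. So their densities are unbounded in $L^p$ for every $p>1$.

## 6. Typical Starting Points

The examples of section 4 are built around the starting point. In this section, we determine how much degeneracy remains at almost every starting point. We assume (E) and $m=d$ throughout.

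Fix $y$ and $c\neq0$, and put
$$y_t=F(y,tc),\qquad\Lambda(t)=\int_0^t\Phi(y,uc)^{-1}b(y_u)\,du .$$
The function $\Lambda$ is $C^2$ and $\Lambda'$ is invertible. By (3) and the flow property,
$$(t-s)\,Z\big(y_s,(t-s)c\big)=\Phi(y,tc)\big(\Lambda(t)-\Lambda(s)\big). \tag{10}$$
By (2), $\Lambda'(t)c=b(y)c$. In bases whose first vectors are $c$ and $b(y)c$ respectively, we therefore have
$$\Lambda(t)=\begin{pmatrix}t&*\\0&\bar\Lambda(t)\end{pmatrix}, \tag{11}$$
where $\det\bar\Lambda'$ never vanishes and so has constant sign.

We first record the range in which the construction of [14] holds as stated.

**Proposition 6.1.** *If $m=d\le2$ and (E) holds, then $Z$ is invertible everywhere and each $F(y,\cdot)$ is injective.*

*Proof.* We have $Z(y,0)=b(y)$. For $c\ne0$, the block $\bar\Lambda$ is either absent or a strictly monotone scalar function. So $Z$ is invertible, by (10) and (11). This also gives injectivity when $d=1$.

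Let $d=2$, and suppose that $F(y,c)=F(y,c')$ with $c\ne c'$. If $c$ and $c'$ are parallel, then a nowhere vanishing planar vector field has a closed orbit, which is impossible. Otherwise the field $b(\cdot)c$ is transverse to the arc $\{F(y,tc'):0\le t\le1\}$, and its orbit from $y$ returns to that arc. The orbit up to its first return, together with a subarc, bounds a compact region that is forward or backward invariant. By the Poincaré–Bendixson theorem, $b(\cdot)c$ has a zero. This is a contradiction. ∎

Now define
$$q_d=\begin{cases}(d-3)/2,&d\equiv3\pmod4,\\ \lfloor(d-1)/2\rfloor,&\text{otherwise.}\end{cases}$$
Thus $q_d=0$ exactly when $d\le3$.

**Theorem 6.2.** *Let $m=d$.*

1. *Under (E), $\operatorname{rank}Z(y,c)\ge d-q_d$ for almost every $(y,c)$. In particular, if $d\le3$ and Assumption 1 holds, then $Y_{t_1}$ has a density for almost every $y_0$.*
2. *For $d\ge4$ there is a smooth, periodic, everywhere invertible $b$ such that $\operatorname{rank}Z\le d-q_d$ on a nonempty open set. For this $b$, let $X$ interpolate fBm on the grid $t_j=j\delta$, with any $h\in(0,1)$ and $\delta>0$. Then $Y_{t_1}$ has no density for a nonempty open set of $y_0$. For every $y_0$, the absolutely continuous part of the law of $(Y_{t_1},\dots,Y_{t_N})$ has mass at most $\lambda^{\lfloor N/2\rfloor}$, where $\lambda=\lambda(h,\delta)<1$.*

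*Proof of 1.* Theorem 3.1 and Fubini's theorem give $\operatorname{rank}Z\ge k_1=d-\lfloor(d-1)/2\rfloor$ almost everywhere. It remains to take $d=2q+1$ with $q$ odd, and to show that $\{\operatorname{rank}Z=q+1\}$ is null. Suppose that it is not.

For each $s<t$, the map $(y,c)\mapsto(y_s,(t-s)c)$ is a $C^1$ diffeomorphism of $\mathbb R^{2d}$. By (10), (11) and Fubini's theorem, there is a pair $(y,c)$ with $c\ne0$ for which the $2q\times2q$ matrix
$$H(s,t)=\bar\Lambda(t)-\bar\Lambda(s)$$
has rank $q$ on a set $E$ of positive area. Let $(s_0,t_0)\in E$ be a density point. After multiplying $\bar\Lambda$ on both sides by constant invertible matrices, we may assume that $H(s_0,t_0)=\operatorname{diag}(I_q,0)$.

In $q\times q$ blocks, the Schur complement $H_{22}-H_{21}H_{11}^{-1}H_{12}$ is $C^2$ near $(s_0,t_0)$ and vanishes on $E$. By (R), its first and second derivatives vanish almost everywhere on $E$, and hence at $(s_0,t_0)$ by continuity. Put $P=\bar\Lambda'(t_0)$ and $Q=\bar\Lambda'(s_0)$. Since $\partial_s\partial_tH=0$, the derivatives $\partial_t$, $\partial_s$ and $\partial_s\partial_t$ of the Schur complement give
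$$P_{22}=0,\qquad Q_{22}=0,\qquad P_{21}Q_{12}+Q_{21}P_{12}=0 .$$
Consequently,
$$\det P\,\det Q=\det(P_{21}Q_{12})\det(Q_{21}P_{12})=(-1)^q\det(Q_{21}P_{12})^2\le0 .$$
This contradicts the constant sign of $\det\bar\Lambda'$. ∎

*Proof of 2.* Put $p=d-1$ and $q=q_d\ge1$. Either $p>2q$, or $p=2q$ with $q$ even. Let $R(s)$ be the planar rotation by $s$, and let $\kappa=\operatorname{diag}(1,-1)$. The difference $R(s')\kappa-R(s)$ is always singular, because the reflection $R(s'-s)\kappa$ has eigenvalue $1$. Define $p\times p$ matrices, each with $q$ planar blocks, by
$$\Gamma_1(s)=\operatorname{diag}\big(R(s),\dots,R(s),\,sI_{p-2q}\big),\qquad \Gamma_2(s)=\operatorname{diag}\big(R(s)\kappa,\dots,R(s)\kappa,\,sD\big).$$
Here $D=\operatorname{diag}((-1)^q,1,\dots,1)$, and the last blocks are absent if $p=2q$. Then $\det\Gamma_1'=\det\Gamma_2'=1$, while $\Gamma_2(s')-\Gamma_1(s)$ has rank at most $p-q$ for all $s,s'$.

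We join these arcs into a smooth $4$-periodic curve $\Gamma$ with $\det\Gamma'>0$, equal to $\Gamma_1$ on $[0,1]$ and to $\Gamma_2$ on $[2,3]$. This is an instance of one-dimensional convex integration [8], and we give the argument.

The elementary matrices $\pm e_{ij}$ are singular, so they are limits of matrices of positive determinant. Hence there is a finite set $\mathcal E\subset GL^+(p)$ whose convex hull is a neighbourhood of $0$. Since $GL^+(p)$ is open and connected, there is a smooth $4$-periodic $B:\mathbb R\to GL^+(p)$ that equals $\Gamma_1'$ on $[0,1]$ and $\Gamma_2'$ on $[2,3]$, and visits all of $\mathcal E$ in each of the gaps $(1,2)$ and $(3,4)$.

For either gap, consider the matrices $\int\phi B$, where $\phi\ge0$ is smooth and compactly supported in the gap. They form a convex cone whose closure contains $\mathcal E$. This cone is dense, and being convex it is the whole space. So we can choose $\phi$ with
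$$\int_1^2(1+\phi)B=\Gamma_2(2)-\Gamma_1(1),\qquad\int_3^4(1+\phi)B=\Gamma_1(0)-\Gamma_2(3).$$
Extend $\phi$ periodically and set $\Gamma(s)=\Gamma_1(0)+\int_0^s(1+\phi)B$.

For $(s,x)\in\mathbb R\times\mathbb R^p$, let $b(s,x)=\operatorname{diag}(1,\Gamma'(s))$. For $\tau\neq0$,
$$F\big((s,x),(\tau,u)\big)=\Big(s+\tau,\ x+\tau^{-1}\big(\Gamma(s+\tau)-\Gamma(s)\big)u\Big).$$
Call a step *degenerate* if $s\in[0,1]$ and $s+\tau\in[2,3]$ modulo $4$. On such a step, $\operatorname{rank}Z\le1+p-q=d-q$. Moreover, the increment of $x$ lies in a proper subspace determined by the two values of $s$. By Fubini's theorem, observation sequences containing a degenerate step lie in a fixed Lebesgue null set. In particular, $Y_{t_1}$ has no density when the first coordinate of $y_0$ lies in $(0,1)$.

Given its earlier values, $s_{t_j}$ is Gaussian. Its conditional variance is at most $\delta^{2h}$, and at least a positive multiple of $\delta^{2h}$ by the local nondeterminism of fBm [15]. So it falls in any given unit interval modulo $4$ with conditional probability at least some $p_0(h,\delta)>0$. Conditioning successively at times $t_0,t_2,t_4,\dots$, the probability that no step is degenerate is at most $(1-p_0^2)^{\lfloor N/2\rfloor}$. ∎

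## 7. Equations with Drift

The examples above already belong to the class of [14], with zero drift. For almost every partition, allowing a drift costs at most one more piece.

**Theorem 7.1.** *Let $a$ be $\mathrm{Lip}(2)$, let $b$ satisfy (E), and let $Y$ solve $dY=a(Y)\,dt+b(Y)\,dX$ from a fixed $y_0$. Suppose that $2^n>d$. For Lebesgue almost every choice of the interval lengths $\delta_j=t_j-t_{j-1}$, $j\le n$, and every driver satisfying Assumption 1, $Y_{t_n}$ has a density.*

*Proof.* Let $e_j$ be $d$ minus the rank of the derivative of $Y_{t_j}$ with respect to $(\xi_1,\dots,\xi_j)$, so that $e_0=d$. The pair $(t,Y)$ solves an equation of the form (1) in $\mathbb R^{1+d}$, driven by $(t,X)$, with the elliptic matrix $\begin{pmatrix}1&0\\a&b\end{pmatrix}$.

Fix $\delta_1,\dots,\delta_{j-1}$. Apply Lemma 3.3 with $g(\xi_1,\dots,\xi_{j-1})=(t_{j-1},Y_{t_{j-1}})$ and $c=(\delta_j,\xi_j)$. Here
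$$r_g=d-e_{j-1},\qquad\rho_g=e_{j-1}+1,\qquad r_G=d+1-e_j,\qquad\rho_G=e_j .$$
The lemma gives $2e_j\le e_{j-1}$ almost everywhere. By Fubini's theorem, for almost every choice of lengths we have $e_n\le d/2^n<1$ at almost every choice of increments. So $Y_{t_n}$ is a submersion almost everywhere. ∎

The exceptional partitions cannot be removed, because of the classical loss of controllability under resonant sampling [16]. In $\mathbb C=\mathbb R^2$, the equation $dY=2\pi i\,\delta^{-1}Y\,dt+dX$ on the grid $t_j=j\delta$ gives $Y_{t_j}=y_0$ for every $j$ and every piecewise linear driver. If the drift is cut off outside a large ball, this remains true up to time $t_N$ with probability arbitrarily close to one.
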